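# Minimal Homeomorphisms of Contractible, Locally Contractible Compacta and Fixed Points in H-Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Following Horvath, Bardaro and Ceppitelli [1] replaced convex hulls by contractible sets in the Knaster–Kuratowski–Mazurkiewicz theorem. Their H-spaces carry two notions of convex set, the H-convex and the weakly H-convex one.

With the first notion the Schauder–Tychonoff theorem survives: a compact metrizable H-space whose points have bases of H-convex neighborhoods has the fixed point property (cf. [9]). For the second, consider a contractible space with the structure of [1, Remark (2)], in which every hull is the whole space. Its nonempty weakly H-convex sets are exactly its contractible subsets. One is thus led to ask how much fixed point theory remains for contractible, locally contractible compacta.

In finite dimension these spaces are absolute retracts [3], and so have the fixed point property. Borsuk [2] showed that an infinite-dimensional locally contractible compactum need not be an ANR. Kinoshita [10] and Knill [11] found contractible compacta without the fixed point property, but their examples are not locally contractible. The question whether the two hypotheses together give a fixed point is usually attributed to Borsuk, and we know of no published answer.

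In this paper we show that they do not even give a nonempty proper closed invariant set. Theorem 3 provides *a contractible, locally contractible compact metrizable space, with more than one point, which admits a minimal homeomorphism*, that is, a homeomorphism all of whose orbits are dense. Such a space is necessarily infinite-dimensional.

It follows (Corollary 1) that every compact connected polyhedron is homotopy equivalent to a locally contractible compactum with a minimal homeomorphism and more than one point. In contrast, a homeomorphism of a compact ANR of nonzero Euler characteristic has a periodic point [6]. Corollary 2 gives the consequences for H-spaces.

The closest earlier results are due to Deeley, Putnam and Strung. They constructed minimal homeomorphisms of infinite compacta having the cohomology of a point [4], or prescribed finitely generated cohomology [5]. Here the homotopy type is prescribed, and the space is locally contractible.

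In Section 2 we construct a map without periodic points, by applying an Eilenberg swindle to spaces modelled on Borsuk's example [2]; the use of a cone is suggested by [11]. Sections 3 and 4 show how to force all orbits to visit a given open set without losing local contractibility, and Section 5 passes to the limit. Markers and the successive forcing of words are familiar tools in topological dynamics (see, e.g., [12, 13]), and the limit argument uses small homotopy dominations, as in [8].

## 2. A Map without Periodic Points

A *compactum* is a compact metrizable space, and all maps are continuous. A space is *locally contractible* (LC) if each neighborhood $U$ of a point contains a neighborhood of that point which is null-homotopic in $U$. Finite products of LC spaces are LC, and so are countable products of contractible LC spaces. The following criterion is immediate from continuity.

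$(*)$ *A space is LC at $p$ if, for each open $U\ni p$, some neighborhood of $p$ can be deformed into an LC subspace in such a way that the track of $p$ stays in $U$.*

We put $I=[0,1]$, $Q=I^{\mathbb N}$ and $\langle t\rangle=\max(0,\min(1,t))$. The closed unit disc and the unit circle are $\mathbb D$ and $\mathbb T$. Points of a cone are written $t\cdot y$, with vertex $t=0$.

For $j\ge0$ let $Q_j=\{q\in Q:0<q_i<1\text{ for }1\le i\le j\}$. Let $M$ be a compact absolute retract, $L\subset K$ closed subsets of $M$, and $S$ an infinite set of nonnegative integers. In the compact subspace
$$(M\times Q\times\{\infty\})\cup(K\times Q\times S)$$
of $M\times Q\times(S\cup\{\infty\})$, identify $(k,q,j)$ with $(k,q,\infty)$ whenever $k\in L$ or $q\notin Q_j$. Call the quotient $B_S(K,L)$. It embeds in $M\times Q\times I^S$: on the $j$th sheet, take as $j$th coordinate a function vanishing exactly on the glued part, and let the other coordinates in $I^S$ be zero. Hence it is a compactum.

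We put $Y_S=B_S(\mathbb T,\emptyset)$, with $M=\mathbb D$.

**Lemma 1.** *$Y_S$ is LC.*

*Proof.* Only the points $p=(z,q,\infty)$ with $|z|=1$ need attention, since the others have neighborhoods homeomorphic to convex sets.

Fix $n$, and choose $\varepsilon\in\{0,1\}$ with $q_{n+1}\ne1-\varepsilon$. Let $\eta>0$ be smaller than all the nonzero numbers among $q_i,\,1-q_i$ ($i\le n$). Let $V$ consist of the points $(z',q',j)$ with
$$|z'-z|<\eta,\qquad |q_i'-q_i|<\eta\quad(i\le n),\qquad q'_{n+1}\ne1-\varepsilon,$$
and with either $n<j\le\infty$ or $q\notin Q_j$. These sets form a base of open neighborhoods of $p$.

Move $q_i'$ linearly to $q_i$ for $i\le n$, and $q'_{n+1}$ to $\varepsilon$. Coordinates equal to $0$ or $1$ do not move, so the identifications are respected. This deforms $V$, within itself, into the convex set $V\cap(\mathbb D\times Q\times\{\infty\})$. ∎

For path-connected spaces, $Y\vee Y'$ will denote disjoint copies of $Y$ and $Y'$ joined by an arc. Its homotopy type depends only on those of $Y$ and $Y'$. Let $Y_1$ and $Y_2$ be the spaces $Y_S$ for $S=\{1,3,5,\dots\}$ and $S=\{2,4,6,\dots\}$.

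**Lemma 2.** *$Y_1$ is homotopy equivalent to $Y_2\vee\mathbb T$.*

*Proof.* Maps and homotopies of triples $(M,K,L)$ induce maps and homotopies of the spaces $B_S$. Maps and homotopies of pairs $(K,L)$ extend to the ambient absolute retracts. So the homotopy type of $B_S(K,L)$ depends only on $S$ and the homotopy type of $(K,L)$.

If $CL$ is a cone attached along $L$, then $B_S(K,L)=B_S(K\cup CL,CL)$ in a common $M$. For polyhedral pairs, therefore, only the pointed homotopy type of $K/L$ matters. Moreover, transferring the first coordinate of $Q$ to $M$ gives
$$B_{S+1}(K,L)\cong B_S(K\times I,\;K\times\partial I\cup L\times I).$$

Let $A_S=B_S(\text{point},\emptyset)$, and suppose $0\notin S$. Since $(\mathbb T\times I)/(\mathbb T\times\partial I)\simeq S^1\vee S^2$, we obtain
$$Y_S\cong B_{S-1}(\mathbb T\times I,\mathbb T\times\partial I)\simeq B_{S-1}(I\sqcup I^2,\partial I\sqcup\partial I^2)\simeq A_S\vee A_{S+1}.$$
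For the last step take $M=I\vee I^2$; the space then consists of $A_S$ and $A_{S+1}$ joined by a cylinder over $Q$. Thus
$$Y_1\simeq A_{\{1,3,\dots\}}\vee A_{\{2,4,\dots\}},\qquad Y_2\simeq A_{\{2,4,\dots\}}\vee A_{\{3,5,\dots\}}.$$
Finally, $A_{\{1,3,\dots\}}$ is obtained from the path-connected space $A_{\{3,5,\dots\}}$ by attaching $I\times Q$ along $\partial I\times Q$. Hence it is homotopy equivalent to $A_{\{3,5,\dots\}}\vee\mathbb T$. ∎

**Theorem 1.** *There are a contractible LC compactum $Z$ and a map $f:Z\to Z$ such that, for every $N$, one can find a compact set $K$, an open set $U\supset K$ and an integer $l$ with the following properties:*

(a) *$f^j(U)\cap U=\emptyset$ for $0<j\le N$;*

(b) *for every $x\in Z$, one of the points $x,f(x),\dots,f^l(x)$ lies in $K$.*

*Proof.* In each $Y_i$ let $o=(0,0,\infty)$. Let $Y=Y_2\vee\mathbb T$, the arc $\alpha$ joining $o$ to $1$. Let $h:Y_1\to Y$ be a homotopy equivalence, and let $Z$ be its mapping cone, in which $1\cdot y=h(y)$. Then $Z$ is contractible. It is LC by Lemma 1 and $(*)$.

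Fix $\zeta\in\mathbb T$, not a root of unity. Define $g:Y_i\to Y_i$ by
$$g(z,q,j)=\bigl(\zeta\,\langle2-1/|z|\rangle\,z,\ \langle4|z|-1\rangle\,q,\ j\bigr),$$
so that $g=o$ where $|z|\le1/4$. On $\{|z|=1\}$ this is a rotation, and every other orbit reaches $o$. Undoing the rotation and then using convexity of $\mathbb D\times Q$, we see that $g$ is homotopic to the identity relative to $o$.

We first define $f$ on $Y$. Let $k_s$ be a deformation of $\alpha\cup\mathbb T$, with $k_0$ the identity, such that $k_1$ sends $\alpha$ to $\zeta$ and multiplies by $\zeta$ on $\mathbb T$. Consider the self-map of $Y$ equal to $k_s$ on $\alpha\cup\mathbb T$, and given on $Y_2$ by $g$ where $|z|\ge1/4$ and by $k_{s(1-4|z|)}(o)$ where $|z|\le1/4$. Let $f|Y$ be this map for $s=1$. It is homotopic to the identity. Every orbit in $Y$ either lies in $\{y\in Y_2:|z|=1\}$ or enters $\mathbb T$.

For $y=(z,q,j)\in Y_1$ and $t\le2/3$ put
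$$f(t\cdot y)=\begin{cases}(3t-1)\cdot g(y)&\text{if }t\ge1/3\text{ and }|z|\ge1/4,\\ \max(|3t-1|,\,1-4|z|)\cdot o&\text{if }t\le1/3\text{ or }|z|\le1/4.\end{cases}$$
The formulas agree on their common domain and give $hg(y)$ at $t=2/3$. For $2/3\le t\le1$ use a homotopy in $Y$ from $hg$ to $(f|Y)h$; both maps are homotopic to $h$. This defines $f$ on $Z$.

The segment $I\cdot o$ is mapped into $Y$. So an orbit which never enters $Y$ is always governed by the first formula, and this forces $t=1/2$ and $|z|=1$. Consequently every orbit enters the compact set
$$R=\mathbb T\ \sqcup\ \{y\in Y_2:|z|=1\}\ \sqcup\ \{\tfrac12\cdot y:y\in Y_1,\ |z|=1\}.$$
We have $f(R)=R$, and the circle coordinate $\theta:R\to\mathbb T$ satisfies $\theta f=\zeta\theta$.

Choose a closed arc $A\subset\mathbb T$ disjoint from $\zeta^jA$ for $0<j\le N$. A small open neighborhood $U$ of $\theta^{-1}(A)$ in $Z$ satisfies (a). Let $K\subset U$ be a compact neighborhood of $\theta^{-1}(A)$. Every orbit meets the interior of $K$, and compactness gives (b). ∎

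## 3. Subshifts and the Forcing of Visits

By a *subshift* we always mean a nonempty closed subset $E$ of $A^{\mathbb Z}$, with $A$ a compactum, which is invariant under the shift $\sigma$ and of *finite type*. The last condition means that, for some $l$, a sequence belongs to $E$ as soon as all its blocks of length $l$ occur in $E$. A *window* is an interval $[-k,k]$ of integers.

A map between sets of sequences is *finitary* if each coordinate of the image depends on finitely many coordinates of the argument. A finitary map commuting with $\sigma$ is a *code*. A code induced by a map of alphabets is a *projection*. Fibre products along projections are again of finite type.

**Definition 1.** We consider three properties of a projection $p:E\to B$.

(L) For every map of an LC compactum $Y$ into $B$, the space $Y\times_BE$ is LC.

(E) There are codes $z:B\to E$ and $\Theta:E\times I^{\mathbb Z}\to E$ with $pz=\mathrm{id}$ and
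$$p\,\Theta(e,s)=pe,\qquad\Theta(e,\mathbf 0)=e,\qquad\Theta(e,\mathbf 1)=z(pe).$$

(T) For every window $J$ there are a window $J'$, a homotopy $G_t:E\to E$ over $B$ with $G_0=\mathrm{id}$ and $G_te|J=e|J$, and a map $\Psi$ into $E$, defined on the pairs $(e,b)\in E\times B$ with $b|J'=pe|J'$, such that each $\Psi(e,\cdot)$ is finitary and
$$p\Psi(e,b)=b,\qquad\Psi(e,b)|J=e|J,\qquad\Psi(e,pe)=G_1e.$$

We call $p$ a *bundle* if it satisfies (L) and (E).

Since $\Theta$ is a code, $\Theta(e,s)$ agrees with $e$ well inside any interval where $s=0$, and with $z(pe)$ well inside any interval where $s=1$. Thus (E) allows us to erase $e$ on a prescribed set of places.

**Definition 2.** Let $\pi:B'\to B$ and $\delta:B'\to D$ be projections, and $J$ a window. We call $\pi$ *$J$-trivial* (relative to $\delta$) if there is a map $\psi:B\times D\to B'$ such that:

(a) $\delta\psi(b,d)=d$, $\ \pi\psi(b,d)|J=b|J$, and each $\psi(b,\cdot)$ is finitary;

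(b) the identity of $B'$ is homotopic to $\psi\circ(\pi,\delta)$ by a homotopy along which $\pi(\cdot)|J$ stays constant.

**Lemma 3.** (i) *Pullbacks of bundles along projections, and composites of bundles, are bundles.*

(ii) *Every bundle satisfies* (T).

(iii) *Let $p:E\to B$ satisfy* (T), *with $J,J'$ as there. If $\pi:B'\to B$ is $J'$-trivial, then $E\times_BB'\to E$ is $J$-trivial, relative to the induced projection to $D$.*

(iv) *Let $\varphi$ be a finitary section of a bundle $p:E\to B$, and $J$ a window. There are a window $W\supset J$ and a homotopy $H_t:E\to E$ over $B$ such that $H_0=\mathrm{id}$, $H_1e|J=\varphi(pe)|J$, no coordinate outside $W$ is changed, and $H_te|W$ depends only on $t$ and $e|W$.*

*Proof.* Let $p$ be a bundle, $b=pe$ and $b'\in B$. Suppose that $e$ agrees with $z(b)$ within a large fixed distance of each place where $b'$ differs from $b$. Define
$$e[b']_n=\begin{cases}z(b')_n&\text{if }e_n=z(b)_n,\\ e_n&\text{if }z(b')_n=z(b)_n.\end{cases}$$
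The two closed conditions cover all cases and the values agree on their overlap, so $e[b']$ is continuous in $(e,b')$. Each block of length $l$ of $e[b']$ is a block of $e$ or of $z(b')$. Hence $e[b']\in E$, and it lies over $b'$.

(i) The assertion on pullbacks is clear, as is (L) for composites. For $s\in I^{\mathbb Z}$ and a large $R$ put
$$s'_n=\Bigl\langle2\max_{|k-n|\le R}s_k\Bigr\rangle,\qquad s''_n=\langle2s_n-1\rangle.\tag{1}$$
Then $s'=1$ within distance $R$ of every place where $s''>0$. If $B\to A$ is a bundle with codes $z_B,\Theta_B$, the codes $zz_B$ and $\Theta(e,s')[\Theta_B(pe,s'')]$ give (E) for the composite.

(ii) Take windows $J\subset J_1\subset J'$, each much larger than the preceding one. Put $G_te=\Theta(e,t\mathbf 1_{\mathbb Z\setminus J_1})$ and $\Psi(e,b)=(G_1e)[b]$.

(iii) The required map is $(e,d)\mapsto\bigl(\Psi(e,\pi\psi(pe,d)),\,\psi(pe,d)\bigr)$. For the homotopy, first follow $(G_te,b')$ and then $(\Psi(e,\pi b'_t),b'_t)$, where $b'_t$ is the track of $b'$ in Definition 2(b).

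(iv) Take windows $J\subset J_1\subset J_2\subset J_3$, each much larger than the preceding one, and let $b=pe$. First follow $\Theta(e,t\mathbf 1_{J_3})$. The endpoint agrees with $z(b)$ on a large neighborhood of $J_2$. Then replace its coordinates on $J_2$ by those of $\Theta(\varphi(b),\mathbf 1-t\mathbf 1_{J_1})$, for $0\le t\le1$. This sequence equals $z(b)$ for $t=0$, and always agrees with $z(b)$ near the ends of $J_2$, so we remain in $E$. Finitely many coordinates are changed, and their new values depend on finitely many coordinates of $e$. Let $W$ contain all of these. ∎

**Definition 3.** An *$N$-marker* on a subshift $D$ is a code $d\mapsto(m_n(d))\in I^{\mathbb Z}$ such that $m_nm_k=0$ for $0<|n-k|<N$, and the value $1$ occurs with gaps bounded independently of $d$.

The next theorem is the main tool. At each marked place we reserve two slots and overwrite at least one of them. Either slot can be released along a mapping cylinder, and this preserves the homotopy type over a given window.

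**Theorem 2.** *Let $p:E\to B$ be a bundle, $\varphi$ a finitary section, and $J$ a window. There is $N$ such that, for every subshift $D$ with an $N$-marker, one can find a subshift $E'$ and projections $\pi:E'\to E$, $\delta:E'\to D$ with the following properties:*

(a) *$(p\pi,\delta):E'\to B\times D$ is a bundle;*

(b) *$\pi$ is $J$-trivial;*

(c) *for $y\in\pi(E')$, the integers $n$ with $\sigma^ny|J=\varphi(p\sigma^ny)|J$ occur with gaps bounded independently of $y$.*

*Proof.* Take $H$ and $W$ from Lemma 3(iv). Put $k=|W|+|J|$ and $N=k+|W|$. The site $n$ has two *slots*,
$$W_n^-=W+n,\qquad W_n^+=W+n+k,$$
and $J$ meets at most one of them. For $\varepsilon=\pm$, let $H^{n,\varepsilon}$ be the translate of $H$ acting on $W_n^\varepsilon$. Given $d\in D$, call $n$ *active* if $m_n=m_n(d)>0$. The slots of the active sites are pairwise disjoint.

*The subshift.* For $(d,w,x)\in D\times[-2,2]^{\mathbb Z}\times E$ put
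$$v_n=\max(-1,\min(1,w_n)),\qquad a_n^\varepsilon=m_n\min(1,2-\varepsilon w_n).$$
Let $y\in E$ be obtained from $x$ by applying all the maps $H^{n,\varepsilon}_{a_n^\varepsilon}$. They commute, since those of the inactive sites are the identity. Each coordinate of $y$ is computed by a fixed finite composite of them, so $y$ depends continuously on $(d,w,x)$.

Let $\iota(d,w,x)$ be the sequence with $n$th symbol
$$\bigl(d_n,\ y_n,\ v_n,\ m_n(1-v_n)\cdot(x|W_n^+),\ m_n(1+v_n)\cdot(x|W_n^-)\bigr).$$
The last two entries lie in the cone of height $2$ over the space of blocks of length $|W|$. The map $\iota$ is a code. Let $E'$ be its image, and let $\pi$ and $\delta$ be given by $y$ and $d$.

If $m_n=1$, then $a_n^+=1$ or $a_n^-=1$. This proves (c).

If $\varepsilon w_n\ge1$, we may replace $x$ by $H^{n,\varepsilon}_{a_n^\varepsilon}x$ and $w_n$ by $2\varepsilon$ without changing $\iota(d,w,x)$. We call this *normalizing* the site $n$. Thus every point of $E'$ has a *normal* representative, with all $w_n\in(-1,1)\cup\{\pm2\}$. It is unique: $v$ determines $w$, while $x$ is read from the cone entries on the slots of nonzero weight and from $y$ elsewhere.

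This decoding is not continuous, but it uses only blocks of bounded length. A sequence whose long blocks all occur in $E'$ therefore decodes to a triple with $d\in D$ and $x\in E$, and is the image of that triple. So $E'$ is of finite type.

For normal $w$, the *face* $\iota(D\times\{w\}\times E)$ is homeomorphic to $D\times E$ over $B\times D$. With $\Lambda=[-1,1]\cup\{\pm2\}$, the restriction of $\iota$ to the compactum $D\times\Lambda^{\mathbb Z}\times E$ is a quotient map onto $E'$.

*Releasing a slot.* We define a deformation $\rho^{n,+}$ on representatives with $w\in\Lambda^{\mathbb Z}$. If $w_n=2$, nothing moves. Otherwise put
$$\lambda(-2)=-2,\qquad\lambda(t)=-3-2t\ \text{ on }[-1,-\tfrac12],\qquad\lambda(t)=2t-1\ \text{ on }[-\tfrac12,1].$$
In the first half of the time, move the $n$th parameter linearly from $w_n$ to $\lambda(w_n)$. Then normalize the site if the original $w_n$ lies in $[-1,-\frac12]$; for $w_n=-\frac12$ this does nothing. In the second half, move the parameter linearly to $1$.

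After composition with $\iota$ this is continuous. Representatives with $w_n=\pm1$ have the same tracks as their normalizations, so it descends to a deformation of $E'$ over $B\times D$. It ends in $\{v_n=1\}$ and fixes that set pointwise. It changes $y$ only on $W_n^-$, because a moving parameter never exceeds $1$, so that $a_n^+$ is constant. The deformation $\rho^{n,-}$ is defined symmetrically.

These deformations can be performed at all sites together, with a fixed choice of signs and with independent time parameters. Indeed, active sites have disjoint slots, inactive sites do not affect $x$, and each coordinate of the result involves only finitely many sites.

*Proof of* (b). Put $\varepsilon_n=-$ if $W_n^-$ meets $J$, and $\varepsilon_n=+$ otherwise. Let $\psi(x,d)=\iota(d,(2\varepsilon_n)_n,x)$. For these parameters $a_n^\varepsilon=0$ on every slot meeting $J$, so Definition 2(a) holds.

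The deformations $\rho^{n,\varepsilon_n}$ keep $y|J$ constant. They join the identity to a map $\psi\circ(\xi,\delta)$, where $\xi:E'\to E$ is continuous. Composing with $\pi$, and then scaling all the $a_n^\varepsilon$ to zero, we obtain
$$\pi\simeq\pi\psi\circ(\xi,\delta)\simeq\xi,$$
with the coordinates in $J$ constant. Hence the identity is homotopic to $\psi\circ(\pi,\delta)$ in the required way.

*Property* (L). Fix a point of $Y\times_{B\times D}E'$, with parameters $v_n^*$, and a large window. At the sites of the window where $|v_n^*|<1$, move $w_n$ linearly to $v_n^*$; this is defined near the given point. At those where $v_n^*=\pm1$ use $\rho^{n,\pm}$, and outside the window use $\rho^{n,+}$.

The given point moves only in remote coordinates. We end in the pullback of a face, which is homeomorphic to the LC space $Y\times_BE$. Now $(*)$ applies.

*Property* (E). Take $\iota(d,\mathbf 2,z(b))$ as the section. Given $s$, form $s',s''$ as in (1). First run each $\rho^{n,+}$ up to time $s_n'$. If $(d,w,x)$ is the normal representative of the result, pass to
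$$\iota(d,w,\Theta(x,s'')).\tag{2}$$
This operation is finitary, commutes with $\sigma$, and has the right values for $s=\mathbf 0$ and $s=\mathbf 1$.

To check its continuity, consider the compact set of all $(s,d,w,x)$ with $w\in\Lambda^{\mathbb Z}$ and with $w=2$ within distance $R$ of each place where $s''>0$. On this set (2) is continuous. For large $R$, normalizing the sites with $w_n=\pm1$ commutes with $\Theta(\cdot,s'')$, since their slots are far from the places where $s''>0$. So (2) depends only on $(s,\iota(d,w,x))$, and by compactness it does so continuously. This completes (a). ∎

## 4. Contractible Subshifts with Markers

Theorem 2 needs a subshift $D$ with a marker. We want $D$ to be contractible and LC, and to be itself accessible to Theorem 2 at a later step.

Let $Z,f$ be as in Theorem 1. Choose a homotopy $f_r:Z\to Z$, $r\in I$, with $f_r=f$ for $r\le1/2$ and $f_r\equiv z_0$ for $r\ge3/4$. For a positive integer $L$ put
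$$P_L=\{r\in I^{\mathbb Z}:r_nr_k=0\text{ for }0<|n-k|\le L\}.$$

**Definition 4.** The *clock* $C_L$ is the subshift of all $(r,u,x,y)\in P_L\times[-1,1]^{\mathbb Z}\times Z^{\mathbb Z}\times Z^{\mathbb Z}$ such that $u_nu_k\ge0$ for $|n-k|\le L$, and
$$x_n=f_{r_n}(x_{n-1})\ \text{ unless }u_n=-1,\qquad y_n=f_{r_n}(y_{n+1})\ \text{ unless }u_n=1.$$

The definition is symmetric under reversing time, changing the sign of $u$, and exchanging $x$ with $y$.

**Lemma 4.** (i) *$P_L$ is a bundle over a point.*

(ii) *The projection $C_L\to P_L$ satisfies* (T) *and* (L).

(iii) *$C_L$ is contractible and LC.*

(iv) *Let $P'\to P_L$ be a projection in whose image the value $1$ occurs with uniformly bounded gaps. Then $C_L\times_{P_L}P'\to P'$ is a bundle.*

(v) *For every $N$, the clock $C_L$ has an $N$-marker if $L$ is large.*

*Proof.* (i) Put $\Theta(r,s)_n=(1-s_n)r_n$. Near $r^*$, the linear homotopy to the sequence equal to $r^*$ on a large window and to $0$ elsewhere stays in $P_L$. So $P_L$ is LC.

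For the next three parts we need a way of removing the negative values of $u$. Let
$$\Delta=\{(a,t,b)\in Z\times I\times Z:b=a\text{ or }t=1\}.$$
There is a deformation $\Phi_\tau$ of $\Delta$ which preserves $a$, ends at $(a,0,a)$, and fixes the points with $t=0$. To obtain it, let $c_s$ be a contraction of $Z$ with $c_0=\mathrm{id}$, and put $\kappa=\langle2t-1\rangle$. First raise the middle coordinate from $t$ to $\langle2t\rangle$. Next move the last coordinate along $c_s(b)$ as $s$ goes from $0$ to $\kappa$, and then along $c_s(a)$ as $s$ returns to $0$. The two paths fit together because $b=a$ or $\kappa=1$. Finally lower the middle coordinate to $0$.

Call $\tau\in I^{\mathbb Z}$ *admissible* for $r$ if, for every $n$, at least one of the following holds:
$$\text{(A)}\quad\tau_{n-1}=0\ \text{ or }\ r_n\ge3/4;\qquad\qquad\text{(B)}\quad\tau_n=1.$$
Given a point of $C_L$, put $t_n=\max(0,-u_n)$ and define $(t_n',x_n')$ recursively:

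- in case (A), it consists of the last two coordinates of $\Phi_{\tau_n}(f_{r_n}(x_{n-1}),t_n,x_n)$;
- in case (B), it is $(0,f_{r_n}(x'_{n-1}))$.

In case (A) we have $f_{r_n}(x'_{n-1})=f_{r_n}(x_{n-1})$, so the definitions agree on the overlap. Let $u'_n=\max(0,u_n)-t_n'$. No new sign is created, so $(r,u',x',y)\in C_L$. The recursion determines this point, continuously in all the data, if $\tau$ vanishes on a fixed left half-line or if $r=1$ occurs with uniformly bounded gaps.

In particular, take $\tau_n=\langle n-k+1-1/s\rangle$ for $0<s\le1$, and $\tau=\mathbf 0$ for $s=0$. This gives a homotopy over $P_L$ which fixes the coordinates $n\le k$ and ends with $u_n\ge0$ for all $n>k$. By symmetry we can also remove the positive values of $u$ on a left half-line.

(ii) Let $J=[-k,k]$ and $k'=k+L+1$. Define $G$ as follows. Remove the negative values of $u$ on $(k,\infty)$ and its positive values on $(-\infty,-k)$. Then move $u_n$ linearly to $1$ for $n\ge k'$, and to $-1$ for $n\le-k'$.

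Let $J'=[-k',k']$, and let $r'$ agree with $r$ on $J'$. To obtain $\Psi(e,r')$ from $G_1e$, replace $r$ by $r'$ and recompute, by the rules of Definition 4, the $x_n$ with $n>k'$ and the $y_n$ with $n<-k'$. No rule restricts $x_n$ for $n\le-k'$ or $y_n$ for $n\ge k'$. This proves (T).

For (L), fix a point of $Y\times_{P_L}C_L$ and apply $G$ with $J$ large. Let $u^*$ be the resulting $u$-component of that point. For nearby points the resulting $u$ equals $u^*$ outside $J'$ and is close to it on $J'$. Move it linearly to $u^*$. This creates no new sign and destroys no value $\pm1$, so we remain in $C_L$.

We end in the subspace $\{u=u^*\}$. There the $x_n$ with $u_n^*=-1$ and the $y_n$ with $u_n^*=1$ are arbitrary and determine the others. So this subspace is homeomorphic to $Y\times Z^{\mathbb N}$, and $(*)$ applies.

(iii) Local contractibility follows from (L) with $Y=P_L$. After applying $G$, remove the negative values of $u$ on $(-k',\infty)$ and its positive values on $(-\infty,k')$. Now $u$ is a fixed sequence, and we are in a copy of the contractible space $P_L\times Z^{\mathbb N}$.

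(iv) Property (L) comes from (ii). Suppose every $M$ consecutive values of $r$ include a $1$. For $s\in I^{\mathbb Z}$ put
$$\tau_n=\Bigl\langle\max_{1\le j\le M}\bigl(Ms_{n+j}\langle4r_{n+j}-3\rangle-(j-1)\bigr)\Bigr\rangle.$$
Suppose $\tau_{n-1}>0$. If the maximum defining it is attained at $j=1$, then $r_n>3/4$; otherwise $\tau_n=1$. So $\tau$ is admissible. Moreover $s=\mathbf 0$ gives $\tau=\mathbf 0$, and $s=\mathbf 1$ gives $\tau=\mathbf 1$.

Apply the operation above and then its mirror image. The result is a code, because the recursions restart wherever $r_n=1$. For $s=\mathbf 1$ we get $u=\mathbf 0$, and then $x$ and $y$ are finitary functions of $r$. This gives (E).

(v) Take $K,U,l$ from Theorem 1, with $4N$ in place of $N$. Let $L\ge2(l+4N+1)$, and define subsets of $C_L$ by
$$\begin{aligned}
F_1&=\{x_0\in K;\ r_j=0,\ u_j\ge0\text{ for }0<j\le4N\},\\
O_1&=\{x_0\in U;\ r_j<1/2,\ u_j>-1\text{ for }0<j\le4N\},\\
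F_2&=\{y_0\in K;\ r_j=0,\ u_j\le0\text{ for }-4N\le j<0\}.
\end{aligned}$$
Successive visits of an orbit to the open set $O_1\supset F_1$ are more than $4N$ apart, and the same holds for $F_2$. Any $L+1$ consecutive sites contain $l+4N+1$ consecutive ones on which $r=0$ and $u$ does not change sign. Hence $F_1\cup F_2$ is visited with uniformly bounded gaps.

Consider the closed set
$$F=F_1\cup\Bigl((F_2\cup\sigma^{2N}F_2)\setminus\bigcup_{|j|<N}\sigma^jO_1\Bigr).$$
Visits to $F$ are at least $N$ apart. They have uniformly bounded gaps, since two times $n$ and $n+2N$ cannot both be at distance less than $N$ from visits to $O_1$.

Membership in $F$ depends only on the coordinates in some window. Measuring distance on that window, put $m_n(c)=\langle1-\operatorname{dist}(\sigma^nc,F)/\eta\rangle$. By compactness this is an $N$-marker for small $\eta>0$. ∎

**Remark.** Parts (i)–(iv) pass to finite products $C\to P$ of the projections $C_L\to P_L$. In (iv) the hypothesis is then imposed on each factor. For (L) one treats the factors successively, and the other properties are checked factor by factor.

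## 5. Minimal Homeomorphisms and H-Spaces

Call a subshift a *stage* if it is a bundle over a finite product of clocks. Every bundle over an LC subshift is LC, by (L). In particular, stages are LC.

**Lemma 5.** *Let $\Sigma$ be a stage, $O\subset\Sigma$ a nonempty open set, and $J$ a window. There are projections $\Sigma''\to\Sigma'\to\Sigma$ between stages, each $J$-trivial relative to a projection to a clock, such that every orbit of $\Sigma''$ meets the preimage of $O$.*

*Proof.* Fix $e^*\in O$. Enlarging $J$, we may assume that $O$ contains every $e$ with $e|J=e^*|J$. Let $\Sigma\to C$ be a bundle, with $C\to P$ as in the last remark. Let $J'$ correspond to $J$ in (T) for $\Sigma\to C$, and let $J''$ correspond to $J'$ in (T) for $C\to P$.

Apply Theorem 2 to the bundle $P$ over a point, with the window $J''$. As section take a sequence each of whose components equals $1$ at the site $0$. As $D$ take a clock, which is possible by Lemma 4(v). We obtain a bundle $P'\to D$ and a $J''$-trivial projection $P'\to P$. In its image the value $1$ occurs in each factor with uniformly bounded gaps. Put
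$$C'=C\times_PP',\qquad\Sigma'=\Sigma\times_CC'.$$
By Lemmas 4(iv) and 3(i), the projections $\Sigma'\to C'\to P'\to D$ are bundles, and so is their composite. Two applications of Lemma 3(iii) show that $\Sigma'\to\Sigma$ is $J$-trivial. Let $\psi:\Sigma\times D\to\Sigma'$ be the corresponding map.

Now $\varphi=\psi(e^*,\cdot)$ is a finitary section of $\Sigma'\to D$, and all its values project to sequences agreeing with $e^*$ on $J$. Apply Theorem 2 to this bundle, this section and the window $J$, with another clock $D'$. We obtain a bundle $\Sigma''\to D\times D'$ and a $J$-trivial projection $\Sigma''\to\Sigma'$. The assertion on orbits is Theorem 2(c). ∎

We can now prove the main result.

**Theorem 3.** *There is a contractible, locally contractible compactum $X$, with more than one point, which admits a minimal homeomorphism.*

*Proof.* Let $\Sigma_0$ be a clock with a $2$-marker; the shift has no fixed point in it. By Lemma 5 we construct stages
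$$\Sigma_0\leftarrow\Sigma_1\leftarrow\Sigma_2\leftarrow\cdots,$$
two at a time, such that $\Sigma_{k+1}\to\Sigma_k$ is $[-k,k]$-trivial relative to a projection to a clock.

Whenever a stage is constructed, fix a countable base of its topology. We arrange that each member of each of these bases is treated at some later step. That is, we take for $O$ its preimage in the current stage, or the whole stage if this preimage is empty.

Let $X$ be the inverse limit, with projections $\pi_k:X\to\Sigma_k$. It is a nonempty compactum, and the shifts induce a homeomorphism $T$ of $X$ without fixed points. So $X$ has more than one point. Each nonempty open subset of $X$ contains the nonempty preimage of one of the chosen basic sets, and by construction every orbit meets this preimage. Thus $T$ is minimal.

Call $p,q\in X$ *$k$-close* if $\pi_kp$ and $\pi_kq$ agree on $[-k,k]$. Then $(k+1)$-close points are $k$-close, and the distance between $k$-close points tends to zero uniformly as $k\to\infty$.

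Clocks are contractible, so we may contract the variable $d$ in Definition 2. This gives maps $\psi_k:\Sigma_k\to\Sigma_{k+1}$ such that the projection of $\psi_kx$ agrees with $x$ on $[-k,k]$. It also gives homotopies $G^k$ of $\Sigma_{k+1}$, from the identity to the projection followed by $\psi_k$, along which the projection to $\Sigma_k$ is constant on $[-k,k]$.

For $x\in\Sigma_k$ consider the points $\psi_{l-1}\cdots\psi_kx\in\Sigma_l$. Each coordinate of their projections to any fixed $\Sigma_j$ is constant from some $l$ on, and this $l$ does not depend on $x$. The limit therefore defines a map $S_k:\Sigma_k\to X$ with
$$S_k=S_{k+1}\psi_k,\qquad\pi_kS_kx\,|[-k,k]=x\,|[-k,k].$$
The homotopy $S_{l+1}G^l_t\pi_{l+1}$ joins $S_{l+1}\pi_{l+1}$ to $S_l\pi_l$, and keeps each point $l$-close to itself. Concatenate these homotopies for $l\ge k$, on successive time intervals accumulating at $0$, and take the identity at time $0$. We obtain a homotopy
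$$\mathrm{id}_X\simeq S_k\pi_k\tag{3}$$
in which every point of the track of $p$ is $k$-close to $p$.

Since $\Sigma_0$ is contractible, (3) with $k=0$ shows that $X$ is contractible.

Finally let $U$ be an open neighborhood of $p$. Choose $k$ so large that the track of $p$ in (3) lies in $U$. As $\Sigma_k$ is LC, some neighborhood $V_k$ of $\pi_kp$ is null-homotopic in $S_k^{-1}(U)$. A small neighborhood $V\subset\pi_k^{-1}(V_k)$ of $p$ has all its tracks in $U$, and is then null-homotopic in $U$. Hence $X$ is LC. ∎

**Corollary 1.** *For every nonempty compact connected polyhedron $P$, the LC compactum $X\times P\times Q$, which is homotopy equivalent to $P$, admits a minimal homeomorphism.*

*Proof.* We use a theorem of Glasner and Weiss [7, Theorem 1]: if an infinite compactum $X$ has a minimal homeomorphism, and a path-connected group of homeomorphisms acts minimally on a compactum $Y$, then $X\times Y$ has a minimal homeomorphism.

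The space $Y=P\times Q$ is a compact connected Hilbert cube manifold [14]. So the path component of the identity in its homeomorphism group acts transitively. ∎

We return to the setting of [1]. An *H-space* is a space with nonempty contractible subsets $\Gamma_A$, indexed by its nonempty finite subsets and increasing with $A$. A subset $V$ is *H-convex* if $\Gamma_A\subset V$ for all finite $A\subset V$. It is *weakly H-convex* if all these sets $\Gamma_A\cap V$ are nonempty and contractible.

**Corollary 2.** *The compactum $X'=X\times Q$ admits a minimal homeomorphism. Fix a compatible metric on it. Then $X'$ carries:*

(a) *an H-space structure in which every point has a base of compact weakly H-convex neighborhoods;*

(b) *an H-space structure with compact hulls $\Gamma_A\supset A$ such that, for each fixed $k$, $\operatorname{diam}\Gamma_A\to0$ uniformly as $\operatorname{diam}A\to0$ with $|A|\le k$.*

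*Proof.* The homeomorphism comes from Corollary 1. We show that every point $(x,q)$ has a base of compact contractible neighborhoods.

Let $U\times Q'$ be a neighborhood of $(x,q)$, where $Q'$ is a closed box restricting only finitely many coordinates. Choose a compact neighborhood $V$ of $x$ and a map $c$ of the cone $CV$ into $U$ extending the inclusion. Shorten the first side of $Q'$ to get a smaller box $Q''$ which is still a neighborhood of $q$. There is an embedding $j:CV\to Q'$ with $j^{-1}(Q'')=V$: use the first coordinate for the height, and the unrestricted coordinates for a copy of $CV$.

The compact neighborhood
$$(V\times Q'')\cup\{(c(a),j(a)):a\in CV\}$$
deformation retracts onto its second part, by a linear homotopy in $Q''$. That part is a cone, so the neighborhood is contractible.

Now (a) holds with $\Gamma_A=X'$ for all $A$. For (b), put $\Gamma_{\{a\}}=\{a\}$. Recursively, let $\Gamma_A$ be a compact contractible set containing $\Gamma_B$ for all nonempty $B\subsetneq A$, with diameter at most twice the infimum of the possible diameters. By compactness, sufficiently small sets lie in compact contractible sets of any prescribed positive diameter bound. Induction on $k$ gives the assertion. ∎

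**Remark.** Both conditions in Corollary 2 are weakenings of hypotheses that do give fixed points. Suppose that in a compact metric H-space one has (a) with H-convex neighborhoods, or (b) without the bound on $|A|$. Given $\varepsilon>0$, there is then $\eta>0$ such that, whenever $A$ lies in the open $\eta$-ball about a point, $\Gamma_A$ lies in the $\varepsilon$-ball about that point.

For a self-map $g$, the closed sets $F(a)=\{x:\operatorname{dist}(g(x),a)\ge\eta\}$ have empty intersection. By [1, Theorem 1], there are a finite set $A$ and a point $x\in\Gamma_A$ lying in none of the $F(a)$, $a\in A$. Hence $\operatorname{dist}(x,g(x))<\varepsilon$, and by compactness $g$ has a fixed point. Corollary 2 shows that, after either weakening, a homeomorphism may have all its orbits dense.
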